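# On the Optimality of Pessimism When Sample Counts Are Uninformative

Claude

*Autonomous unpublished manuscript*

## Abstract

In batch policy optimization with $k$ arms, optimistic, greedy and pessimistic index algorithms are all nearly minimax optimal. This conclusion lets an adversary choose both the rewards and which arms are poorly sampled. We ask what happens when the rewards remain adversarial but the counts $n_1\le\dots\le n_k$ are dealt to the arms at random. First, we show that as $k\to\infty$, uniformly over all counts, the minimax regret is
$$(1+o(1))\max_{m\in[k]}\frac mk\min\Big\{1,\sqrt{\frac{2\log k}{n_m}}\Big\},$$
and that the lower confidence bound algorithm attains it, including the constant. We determine the price of every other confidence adjustment up to universal constants: greedy and UCB lose a factor of order $k$. Second, in every nondegenerate Gaussian environment, optimism has strictly larger regret than greedy. With three or more arms, greedy has strictly larger regret than an explicit range of pessimistic algorithms. Third, any algorithm within a constant factor of the minimax regret must behave pessimistically. The minimax value and the ranking persist when the behavior policy favors better arms.

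## 1 Introduction

In *batch policy optimization*, a learner receives logged data and must commit to an action without collecting more. The data usually cover some actions much better than others. The standard response is *pessimism*, which ranks actions by a lower confidence bound (LCB) on their value (Jin et al., 2021; Rashidinejad et al., 2021).

Justifying this response by regret alone has proved difficult. Xiao et al. (2021) studied the algorithms that maximize $\hat\mu_i+\alpha/\sqrt{n_i}$ in a finite-armed bandit. They showed that LCB, greedy and the upper confidence bound algorithm (UCB) are all nearly minimax optimal, and that no algorithm is instance optimal. They recovered a preference for LCB by reweighting the instances. Their Proposition 1, however, points in another direction. If a *uniformly random* subset of the arms is well sampled, their upper bound for LCB usually beats their upper bound for UCB. As they note, this compares only upper bounds, and their evidence about the regret itself comes from simulation.

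In this paper we turn that random design into an optimality criterion: *what is the best algorithm when the counts say nothing about the rewards?* We make three contributions.

*First*, we find the minimax regret for every vector of counts, with its exact leading constant as $k\to\infty$, and show that LCB attains it. The criterion involves no weights, coverage assumptions or prior on the reward values. The adjustment $\alpha$ loses a factor of order $(1+k\Phi(\alpha))(1+|\alpha|/\sqrt{2\log k})$, where $\Phi$ is the standard normal distribution function. Thus the width $\sqrt{2\log k}$, which usually enters through a union bound, is the only asymptotically optimal width.

*Second*, we compare exact regrets environment by environment. For Gaussian rewards, the regret is strictly increasing in $\alpha$ on a half-line that depends only on the counts. This half-line extends below zero precisely when $k\ge3$.

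*Third*, we show that pessimism is also necessary outside the index family. A nearly minimax algorithm must sometimes reject an arm that leads all others by almost $\sqrt{2\log k}$ standard errors.

Section 2 defines the criterion, and Sections 3 to 5 present the three contributions. Section 6 discusses related work and Section 7 concludes. All proofs are in the appendix.

## 2 Problem setup

Fix $k\ge2$ and positive integer counts $\mathbf n=(n_1\le\dots\le n_k)$. We call $j\in[k]$ a *slot* and write $\sigma_j=1/\sqrt{n_j}$. An *environment* $P=(P_1,\dots,P_k)$ lists the reward distributions of the arms, labeled so that the means satisfy $1\ge\mu_1\ge\dots\ge\mu_k\ge0$. Each $P_a$ is 1-subgaussian, meaning that $\mathbb Ee^{\lambda(X-\mu_a)}\le e^{\lambda^2/2}$ for all $\lambda$. The gaps are $\Delta_a=\mu_1-\mu_a$.

An *assignment* is a permutation $\pi$ that places arm $a$ in slot $\pi(a)$. For each slot $j$, an algorithm $\mathcal A$ observes $n_j$ rewards of the arm placed there, all independent. It sees neither $\pi$ nor the arm labels, and it selects a slot, possibly at random. Its regret $\mathcal R(\mathcal A,P,\pi)$ is the expected gap of the selected arm. This is the simple regret of Xiao et al. (2021), whose minimax criterion takes a supremum over both $P$ and $\pi$.

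For a distribution $Q$ over assignments, let
$$\mathcal R_Q(\mathcal A,P)=\sum_\pi Q(\pi)\,\mathcal R(\mathcal A,P,\pi).$$
When $Q$ is uniform we write $\bar{\mathcal R}(\mathcal A,P)$ and call it the *shuffled regret*. Its minimax value is
$$M(\mathbf n)=\inf_{\mathcal A}\sup_P\bar{\mathcal R}(\mathcal A,P).$$
Equivalently, $M(\mathbf n)$ is the best Bayes regret that one algorithm can guarantee under all exchangeable priors. We also consider behavior policies that know something about the rewards.

**Definition 1 (Benign design).** $Q$ is *benign* if $Q(\pi)\ge Q(\pi')$ whenever $\pi'$ is obtained from $\pi$ by exchanging the slots of two arms $a<a'$ with $\pi(a)>\pi(a')$.

In words, giving the larger count to the better of two arms is at least as likely as the reverse. The uniform design is benign, as is the design that sorts the arms perfectly. So is sorting by $\mu_a$ plus i.i.d. noise with a log-concave density, as one sees by exchanging two scores in their joint density.

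The *confidence-adjusted index algorithm* $\mathcal A_\alpha$ selects a slot maximizing the sample mean plus $\alpha\sigma_j$, with arbitrary tie-breaking. With $\beta_\delta=\sqrt{2\log(k/\delta)}$, the choices $\alpha=-\beta_\delta,0,\beta_\delta$ give LCB, greedy and UCB.

Throughout, $\phi$ is the standard normal density, $c$ and $C$ are positive universal constants whose values may change, and $\asymp$ denotes equality up to such constants. Finally, set
$$\ell=\sqrt{2\log k}>1,\qquad W=W(\mathbf n)=\max_{m\in[k]}\frac mk\min\{1,\ell\sigma_m\}.\tag{1}$$

## 3 Minimax Analysis

We begin with a lower bound, which uses only Gaussian environments.

**Theorem 1.** *For every $k\ge2$ and every $\mathbf n$,*
$$M(\mathbf n)\ge\max\Big\{c,\;1-C\frac{\sqrt{\log\ell}}{\ell}\Big\}\,W(\mathbf n).$$

The best arm lands in one of the $m$ least-sampled slots with probability $m/k$. An algorithm that tries to catch it there must keep its false alarms comparably rare. That requires a lead of about $\sqrt{2\log k}$ standard errors, even when $m=1$.

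The next result gives a matching upper bound for pessimistic algorithms.

**Theorem 2.** *For every $\mathbf n$, $\beta>0$, $\varepsilon\in(0,1)$, environment $P$ and benign $Q$,*
$$\frac{\mathcal R_Q(\mathcal A_{-\beta},P)}{W(\mathbf n)}\le\frac{\max\{1,\beta/\ell\}+2/\ell+3\beta^{-1/3}}{1-\varepsilon}+\frac{3\kappa\,k\,\Phi(-\beta)}{\varepsilon},$$
*where $\kappa=1$ if $Q$ is uniform and $\kappa=3\ell$ otherwise.*

**Corollary 1.** *Run LCB with $\delta=1/\ell$. As $k\to\infty$, uniformly over $\mathbf n$,*
$$(1-o(1))\,W(\mathbf n)\le M(\mathbf n)\le\sup_{P,\ Q\text{ benign}}\mathcal R_Q(\mathrm{LCB},P)\le(1+o(1))\,W(\mathbf n).$$
*Both error terms are $O((\log k)^{-1/6})$. For every $k\ge2$, the two middle quantities are $\asymp W(\mathbf n)$.*

In particular, LCB is asymptotically minimax when the design is an unknown benign one, and the uniform design is asymptotically the hardest benign design.

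**Remark 1.** The usual analysis bounds the regret of LCB by twice the confidence width of the best arm, plus $\delta$. Averaging that bound over assignments gives the *mean* width. The mean width can exceed $W$ by a factor of order $\log k$, for instance when $\sigma_j\asymp1/(\ell j)$. Controlling the additive $\delta$ would also make the width depend on the sample size.

The proof of Theorem 2 avoids these losses in three steps.

*Step 1* removes arms whose index overshoots their mean by an $\varepsilon$ fraction of their gap. The remaining regret is essentially at most the distance from $\mu_1$ to the best competing index.

*Step 2* fixes the order of the other arms and slides the best arm through the slots. Let $m$ be the last slot in which it loses. Up to a correction, every earlier loss is bounded by the width of slot $m$, and these slots have total probability at most $m/k$. This gives the product in (1).

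*Step 3* bounds the correction, which arises because each competitor moves by one slot as the best arm passes it.

We now compare all index algorithms. Define the *price* of the adjustment $\alpha$ by
$$\rho_k(\alpha)=\sup_{\mathbf n}\frac{\sup_P\bar{\mathcal R}(\mathcal A_\alpha,P)}{M(\mathbf n)}\ge1.$$

**Theorem 3.** *For all $k\ge2$ and $\alpha\in\mathbb R$,*
$$\rho_k(\alpha)\asymp\big(1+k\,\Phi(\alpha)\big)\Big(1+\frac{|\alpha|}{\sqrt{2\log k}}\Big).$$
*Moreover, $\rho_k(\alpha_k)\to1$ if and only if $\alpha_k/\sqrt{2\log k}\to-1$ and $k\,\Phi(\alpha_k)\to0$.*

For any fixed $\delta$, the price of LCB therefore tends to one, while greedy and UCB have price of order $k$. A fixed penalty such as $1.96$ standard errors also has price of order $k$. Using a fraction $\gamma\in(0,1)$ of the width $\sqrt{2\log k}$ costs a factor $k^{1-\gamma^2+o(1)}$.

## 4 Instance-Dependent Analysis

A worst-case comparison leaves open whether optimism is preferable for some configurations of rewards. In this section the rewards are Gaussian with unit variance. We assume that neither the means nor the counts are all equal, since otherwise the regret does not depend on $\alpha$.

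### 4.1 Instance-dependent Dominance

For $k\ge3$, let $\beta_*(\mathbf n)$ be the supremum of those $\beta\ge0$ for which
$$2\beta<(\sigma_i+\sigma_j)\sum_{r\ne i,j}\sqrt{n_r}\,\phi\big(\beta+\sqrt{n_r}\big)\quad\text{for all }i<j\text{ with }n_i<n_j.\tag{2}$$
The right side is positive and decreasing in $\beta$. Hence $\beta_*>0$, and (2) holds throughout $[0,\beta_*)$. For $k=2$, set $\beta_*=0$.

**Theorem 4.** *For every such Gaussian environment $P$ and every benign $Q$, the map $\alpha\mapsto\mathcal R_Q(\mathcal A_\alpha,P)$ is strictly increasing on $[-\beta_*(\mathbf n),\infty)$. In particular, if $k\ge3$, $0<\beta\le\beta_*(\mathbf n)$ and $\alpha>0$, then*
$$\mathcal R_Q(\mathcal A_{-\beta},P)<\mathcal R_Q(\mathrm{greedy},P)<\mathcal R_Q(\mathcal A_\alpha,P).$$

**Discussion.** A small change in $\alpha$ matters only when two indices nearly tie for first place. Given a tie, the common value tends to lie closer to the mean index of the better-sampled slot. Ties therefore occur at a higher level when that slot holds the better arm, and higher ties are more likely to beat the remaining arms. So ties *for first place* should be resolved in favor of the better-sampled slot. This effect needs a third arm.

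The range in Theorem 4 can be wide. If all counts are at most a fixed $N$, then (2) follows from $\beta\sqrt N<(k-2)\phi(\beta+\sqrt N)$. This gives
$$\beta_*\ge\sqrt{2\log k}-\sqrt N-o(1),$$
which is almost the full minimax width.

In the design behind Proposition 1 of Xiao et al. (2021), $k-m$ arms have one sample and $m$ arms share a large count. There (2) follows from $2\beta<(k-m-1)\phi(\beta+1)$. Hence $\beta_*\ge\sqrt{2\log(k-m)}-1-o(1)$ as $k-m\to\infty$, however large the shared count is. When every count is much larger than $\log k$, on the other hand, $\beta_*$ is very small.

### 4.2 Limits of Dominance

Both the third arm and some limit on the penalty are necessary.

**Proposition 1.** *Let $P$ be any Gaussian environment as above.*

1. *If $k=2$, then $\bar{\mathcal R}(\mathcal A_\alpha,P)$ is even in $\alpha$ and is uniquely minimized by greedy.*
2. *If $k\ge3$ and $n_1=\dots=n_{k-1}<n_k$, then $\bar{\mathcal R}(\mathrm{UCB},P)<\bar{\mathcal R}(\mathrm{LCB},P)$ for all sufficiently small $\delta$.*

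Thus the ranking suggested by the upper bounds of Xiao et al. (2021) holds for the actual shuffled regret when $\beta_\delta\le\beta_*$, but it does not hold at every confidence level.

## 5 A Characterization of Pessimism

Theorem 3 concerns index algorithms. One might hope that another kind of algorithm attains the same guarantee while trusting poorly sampled arms more. The following result rules this out.

**Theorem 5.** *There is a universal $k_0$ with the following property. Let $k\ge k_0$, and let $m$ attain the maximum in (1). There is a Gaussian environment whose best arm leads every other arm by at least*
$$\Big(1-C\frac{\sqrt{\log\ell}}{\ell}\Big)\min\{1,\ell\sigma_m\},$$
*and in which every algorithm with $\sup_P\bar{\mathcal R}(\mathcal A,P)\le K\,W(\mathbf n)$ satisfies, under the uniform design,*
$$\mathbb P\big(\mathcal A\text{ selects the best arm}\;\big|\;\pi(1)\le m\big)\le\frac{1+4K}{\sqrt{2\log k}}.$$

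Consider the case $m=1$ and $\ell\sigma_1\le1$. Then $\sigma_j\le\sigma_1/j$, so the largest estimation error has expectation $O(\sigma_1)$. The best arm leads by almost $\ell\sigma_1$, and greedy finds it with probability tending to one. Yet when this arm is in the least-sampled slot, every algorithm within a constant factor of the minimax regret rejects it with probability tending to one.

## 6 Related work

The index family, its ordinary minimax analysis and the random-subset design are due to Xiao et al. (2021). For fixed assignments and unrestricted means, Mahdian et al. (2022) show that greedy is minimax within a constant factor under any symmetric noise. Joo (2025) studies the exact minimax rule for Gaussian observations and observes that it penalizes high-variance arms.

Other optimality results for pessimism weight or restrict the instances according to the coverage of the optimal policy (Jin et al., 2021; Rashidinejad et al., 2021; Li et al., 2022). They apply to richer models than ours and match lower bounds up to constant or logarithmic factors. Chernozhukov et al. (2025) motivate the penalty by a reporting guarantee and prove regret upper bounds. To our knowledge, the shuffled minimax value has not been determined before, even up to constants.

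The closest precedent for Theorem 4 is Bax et al. (2012). For i.i.d. means, they show that the expected reward has a positive derivative in the penalty at zero, and the idea of differentiating in the penalty is theirs. Theorem 4 holds for each fixed environment, for every benign design, and on an explicit half-line.

In the i.i.d. model, Azizzadenesheli et al. (2023) show that greedy and linear penalties can both approximate the Bayes optimal *reward* poorly. Their benchmark is multiplicative and specific to the prior, so there is no conflict with Corollary 1. The observation that a few noisy arms can defeat greedy appears in their work and in Rashidinejad et al. (2021).

Several of our ingredients are classical. Averaging over permutations belongs to compound decision theory (Robbins, 1951). Definition 1 is the transposition ordering of Hollander et al. (1977). Our lower bound is a constrained-risk argument in the spirit of Brown and Low (1996), and the level $\sqrt{2\log k}$ is familiar from thresholding (Donoho and Johnstone, 1994).

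## 7 Conclusion

The minimax equivalence of optimism and pessimism depends on an adversary who can withhold data from the best arm. When the counts are uninformative or favor better arms, LCB is asymptotically minimax with the exact constant, and greedy and UCB can lose a factor of order $k$. For Gaussian rewards and $k\ge3$, moderate pessimism also beats both in every nondegenerate environment. We have not determined the second-order term of $M(\mathbf n)$ or the largest range on which Theorem 4 holds.

# Appendix

## A Proof of Minimax Results

### A.1 Proof of Theorem 1

Let $m$ attain the maximum in (1). Fix $\varepsilon\in(0,1)$ and numbers $t,u$ with $0<u\le\min\{t,\ell\}$. Put $\Delta=\min\{1,u\sigma_m\}$, so that
$$m\Delta/k\ge(u/\ell)W.\tag{3}$$
Let $P^0$ and $P^1$ be the unit-variance Gaussian environments with means $(\varepsilon\Delta,0,\dots,0)$ and $(\Delta,\varepsilon\Delta,0,\dots,0)$. For an algorithm $\mathcal A$, let $S$ be its probability of selecting the best arm of $P^1$ under the uniform design, conditional on $\pi(1)\le m$.

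**Lemma 1.** *If $\bar{\mathcal R}(\mathcal A,P^0)\le KW$, then*
$$S\le\Phi(u-t)+\frac{2K\ell e^{t^2/2}}{\varepsilon uk}\qquad\text{and}\qquad\bar{\mathcal R}(\mathcal A,P^1)\ge(1-\varepsilon)(1-S)\frac u\ell W.$$

*Proof.* Every suboptimal arm of $P^1$ has gap at least $(1-\varepsilon)\Delta$, so the second claim follows from (3).

Let $\mathbb P_j$ be the law of the data when slot $j$ has mean $\varepsilon\Delta$ and all other slots have mean zero. For $i\ne j$, let $\mathbb P_{ij}$ be the law after raising the mean of slot $i$ to $\Delta$. Under $\mathbb P_{ij}$, the log-likelihood ratio $\log(d\mathbb P_{ij}/d\mathbb P_j)$ has law $\mathcal N(v^2/2,v^2)$, where $v=\Delta/\sigma_i$.

For $i\le m$ we have $v\le u\le t$. The log-likelihood ratio therefore exceeds $t^2/2$ with probability
$$\Phi\Big(-\frac{t^2-v^2}{2v}\Big)\le\Phi(v-t)\le\Phi(u-t).$$
A change of measure gives
$$\mathbb P_{ij}(\mathcal A=i)\le\Phi(u-t)+e^{t^2/2}\,\mathbb P_j(\mathcal A=i).$$
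Average this over the $m(k-1)$ pairs with $i\le m$ and $j\ne i$. Since $\sum_j\sum_{i\ne j}\mathbb P_j(\mathcal A=i)=k\bar{\mathcal R}(\mathcal A,P^0)/(\varepsilon\Delta)$, we obtain
$$S\le\Phi(u-t)+e^{t^2/2}\,\frac{k}{k-1}\cdot\frac{KW}{\varepsilon m\Delta}.$$
Now apply (3) and $k/(k-1)\le2$. ∎

Choose
$$\varepsilon=1/\ell,\qquad t=\sqrt{\ell^2-4\log\ell},\qquad u=t-\sqrt{2\log\ell}.\tag{4}$$
For $k$ at least a universal $k_0$, we have $u/\ell\ge1-C\sqrt{\log\ell}/\ell\ge1/2$. Also $e^{t^2/2}=k/\ell^2$ and $\Phi(u-t)\le1/\ell$. Lemma 1 then gives
$$S\le(1+4K)/\ell.\tag{5}$$
Take $K=1$. Every algorithm has either $\bar{\mathcal R}(\mathcal A,P^0)>W$ or
$$\bar{\mathcal R}(\mathcal A,P^1)\ge(1-1/\ell)(1-5/\ell)(u/\ell)W.$$
This proves the theorem for all sufficiently large $k$.

For the finitely many remaining values of $k$, take $\varepsilon=1/2$, $t=u=1$ and $K=1/28$. Since $\ell\le k$ and $4\sqrt e\le7$, Lemma 1 gives $S\le3/4$ whenever its hypothesis holds. Hence $M\ge\min\{1/28,\,1/(8\ell)\}W$. Adjusting $c$ and $C$ completes the proof. ∎

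### A.2 Proof of Theorem 2

We first record three consequences of (1):
$$j\sigma_j\le kW,\qquad\sum_j\sigma_j\le3\ell kW,\qquad\sum_j\big(j^3-(j-1)^3\big)\sigma_j^3\le5(kW)^3.\tag{6}$$
The first holds because $\sigma_j\le\min\{1,\ell\sigma_j\}$. For the others, let $m_0$ be the number of slots with $\ell\sigma_j\ge1$. Then $m_0\le kW$, and $\sigma_j\le kW/(\ell j)$ for $j>m_0$. Also $\sum_{j\le k}1/j\le1+\log k\le\frac54\ell^2$. The two sums are therefore at most $m_0+\frac54\ell kW$ and $m_0^3+\frac{15}{4\ell}(kW)^3$, which gives (6).

**Step 1: overshooting arms.** Let $I_a$ be the index of arm $a$, and define
$$T=\mu_1-\max_{a\ne1}I_a,\qquad D=\mu_1-I_1,\qquad\langle x\rangle=\min\{1,\max\{x,0\}\}.$$
Say that arm $a$ *overshoots* if $I_a-\mu_a>\varepsilon\Delta_a$. If the algorithm selects an arm $a\ne1$ that does not overshoot, then $(1-\varepsilon)\Delta_a\le T\le D$. Since $\Delta_a\le1$,
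$$\mathcal R_Q(\mathcal A_{-\beta},P)\le\frac{\mathbb E\big[\langle T\rangle\,\mathbb I\{T\le D\}\big]}{1-\varepsilon}+\sum_a\Delta_a\,\mathbb P(a\text{ overshoots}).\tag{7}$$

Let $\psi(x)=e^{-(\beta+x)^2/2}$ and $G=\int_0^\infty\psi=\sqrt{2\pi}\,\Phi(-\beta)$. Because $\psi$ decreases on $[0,\infty)$,
$$x\psi(x)\le x\sum_{j\ge1}\psi(jx)\le G\qquad(x>0).$$
In slot $j$, arm $a$ overshoots with probability at most $\psi(\varepsilon\Delta_a/\sigma_j)$. It therefore contributes at most $\sigma_jG/\varepsilon$ to the sum in (7). By (6), that sum is at most $3\ell kWG/\varepsilon$ for every $Q$.

If $Q$ is uniform, an arm with $\Delta_a>0$ contributes at most
$$\frac{\Delta_a}{k}\sum_{j=1}^k\psi\Big(\frac{\varepsilon\Delta_aj}{kW}\Big)\le\frac{WG}{\varepsilon},$$
so the sum is at most $kWG/\varepsilon$. As $\sqrt{2\pi}\le3$, these bounds give the last term of the theorem.

**Step 2: sliding the best arm.** Condition on the relative order $a_1,\dots,a_{k-1}$ of arms $2,\dots,k$, listed by increasing slot. The assignment is then determined by $J=\pi(1)$. Arm $a_r$ occupies slot $r$ if $r<J$, and slot $r+1$ otherwise.

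Let $p_j$ be the conditional probability that $J=j$. Passing from $J=j$ to $J=j+1$ exchanges arm 1 with $a_j$ and moves arm 1 to the higher slot. Since $Q$ is benign, $p_1\le\dots\le p_k$. Consequently,
$$p_1+\dots+p_m\le m/k\quad\text{for every }m.\tag{8}$$

Couple these $k$ assignments by giving each arm a single stream of rewards. Let $\bar X_r(n)$ be the mean of the first $n$ rewards of $a_r$, and put
$$U_r=\mu_1-\bar X_r(n_r)+\beta\sigma_r,\qquad U_r'=\mu_1-\bar X_r(n_{r+1})+\beta\sigma_{r+1},\qquad Y_r=(U'_r-U_r)_+.$$
When $J=j$, the variable $T$ equals
$$T_j=\min\{U_1,\dots,U_{j-1},U'_j,\dots,U'_{k-1}\}.$$
Given $J=j$, the variable $D$ is independent of $T_j$. It is stochastically dominated by $\sigma_j(\beta+\xi)$, where $\xi\ge0$ is an independent variable with $\mathbb P(\xi>x)=e^{-x^2/2}$. The conditional expectation of $\langle T\rangle\mathbb I\{T\le D\}$ is thus at most $\mathbb EZ$, where
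$$Z=\sum_jp_j\,\langle T_j\rangle\,\mathbb I\{T_j\le\sigma_j(\beta+\xi)\}.$$

Fix the streams and $\xi$. If all indicators vanish, then $Z=0$. Otherwise let $m$ be the largest $j$ whose indicator is one, and let $a_w$ be an arm attaining the minimum in $T_m$. For $j\le m$ there are two cases.

- If $w<j$ or $w\ge m$, then $a_w$ occupies the same slot under $J=j$ and $J=m$. Hence $T_j\le T_m$.
- If $j\le w<m$, then $T_m=U_w$ and $T_j\le U'_w\le T_m+Y_w$.

In both cases $\langle T_j\rangle\le\langle T_m\rangle+Y_w\mathbb I\{j\le w\}$. Applying (8) at $m$ and at $w$ gives
$$Z\le\frac mk\min\{1,\sigma_m(\beta+\xi)\}+\frac wkY_w\le W\max\Big\{1,\frac{\beta+\xi}{\ell}\Big\}+\frac1k\max_r rY_r.\tag{9}$$
Since $\mathbb E\xi=\sqrt{\pi/2}\le2$, the first term on the right has expectation at most $W(\max\{1,\beta/\ell\}+2/\ell)$.

**Step 3: the cost of moving one slot.** Let $v_r=\sigma_r^2-\sigma_{r+1}^2$. If $v_r=0$, then $Y_r=0$. Otherwise $\bar X_r(n_r)-\bar X_r(n_{r+1})$ is a centered linear combination of independent rewards whose squared coefficients sum to $v_r$. Hence, for $y>0$,
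$$\mathbb P(Y_r>y)\le\exp\Big(-\frac{(y+\beta(\sigma_r-\sigma_{r+1}))^2}{2v_r}\Big)\le\exp\Big(-\frac{y^2}{2v_r}-\frac{\beta y}{2\sigma_r}\Big).$$
Using $ye^{-\beta y/(2\sigma_r)}\le\sigma_r/\beta$, we get
$$\mathbb EY_r^3\le\frac{3\sigma_r}{\beta}\int_0^\infty ye^{-y^2/(2v_r)}\,dy=\frac{3\sigma_rv_r}{\beta}\le\frac3\beta\big(\sigma_r^3-\sigma_{r+1}^3\big).$$
Summation by parts and (6) give $\sum_rr^3\,\mathbb EY_r^3\le15(kW)^3/\beta$. By Jensen's inequality,
$$\frac1k\,\mathbb E\max_r rY_r\le(15/\beta)^{1/3}W\le3\beta^{-1/3}W.$$
Insert this in (9), average over the relative order of the other arms, and apply (7). ∎

*Proof of Corollary 1.* For $\delta=1/\ell$ we have $\beta_\delta^2=\ell^2+2\log\ell$. Therefore $1\le\beta_\delta/\ell\le1+(\log\ell)/\ell^2$. The bound $\Phi(-\beta)\le\phi(\beta)/\beta$ gives $k\Phi(-\beta_\delta)\le\ell^{-2}$. Theorem 2 with $\varepsilon=1/(2\sqrt\ell)$ now bounds the regret by $(1+C\ell^{-1/3})W$. Theorem 1 supplies the lower bound. ∎

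### A.3 Proof of Theorem 3

Let $\tilde\rho_k(\alpha)$ be the price with $W$ in place of $M$. By Corollary 1, $\tilde\rho_k\asymp\rho_k$, and $\tilde\rho_k/\rho_k\to1$ uniformly in $\alpha$. It suffices to study $\tilde\rho_k$.

**Upper bound.** For $\alpha\le-1$, apply Theorem 2 with $\varepsilon=1/2$.

For $\alpha>-1$, let $e_a$ be the estimation error of arm $a$. The selected gap is at most $\max_ae_a-e_1+|\alpha|\sigma_1$. We have $\mathbb Ee_1=0$, and the subgaussian maximal inequality gives $\mathbb E\max_ae_a\le\ell\sigma_1$. The regret is therefore at most
$$\min\{1,(\ell+|\alpha|)\sigma_1\}\le(1+|\alpha|/\ell)\,kW.$$
This suffices because $\Phi(\alpha)\ge\Phi(-1)$.

**Lower bound.** In the following three examples, $n_2=\dots=n_k=N$ and $N\to\infty$, so that $W=\min\{1,\ell\sigma_1\}/k$ for large $N$. Arm 1 is a point mass at $\Delta$, and all other arms have mean zero.

*(a) Large adjustments.* Let $\alpha\ne0$, make every arm a point mass, and choose $n_1$ so that $\max\{|\alpha|,\ell\}\sigma_1\le1$. Take $\Delta$ just below $|\alpha|(\sigma_1-\sigma_2)$. If $\alpha<0$, arm 1 is rejected whenever it occupies slot 1. If $\alpha>0$, slot 1 is always selected. Hence
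$$\tilde\rho_k(\alpha)\ge|\alpha|/\ell\quad(\alpha<0),\qquad\tilde\rho_k(\alpha)\ge(k-1)\alpha/\ell\quad(\alpha>0).$$

*(b) False alarms for $\alpha\ge-1$.* Take $n_1=1$, $\Delta=1$, and standard Gaussian suboptimal arms. A suboptimal arm in slot 1 beats arm 1 with probability tending to $\Phi(\alpha-1)$. Hence $\tilde\rho_k(\alpha)\ge(k-1)\Phi(-2)$.

*(c) False alarms for $\alpha=-\beta\le-1$.* We use the Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013). It states that for $B\sim\mathrm{Bernoulli}(p)$ with $0<p<1/2$ and all real $\lambda$,
$$\log\mathbb Ee^{\lambda(B-p)}\le\frac{(1-2p)\lambda^2}{4\log((1-p)/p)}.$$
Set $x=\beta+2/\beta$ and $p=1/(1+e^{x^2/2})$. Then $x(B-p)$ is centered and 1-subgaussian. Give this law to the suboptimal arms, and take $n_1=1$ and $\Delta=1/\beta$.

Since $xp\le xe^{-x^2/2}<1/x<1/\beta$, we have $x(1-p)-\beta>\Delta$. A suboptimal arm in slot 1 thus has index above $\Delta$ with probability $p\ge\frac12e^{-4}e^{-\beta^2/2}$. It follows that
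$$p/\beta\ge c\,\Phi(-\beta)\qquad\text{and}\qquad\tilde\rho_k(-\beta)\ge(k-1)p/\beta\ge c\,k\,\Phi(-\beta).\tag{10}$$

For $\alpha\ge0$, examples (a) and (b) give the claimed order. For $\alpha<0$, the examples and $\rho_k\ge1$ give $\rho_k(\alpha)\ge c(1+k\Phi(\alpha)+|\alpha|/\ell)$. The remaining product $k\Phi(\alpha)|\alpha|/\ell$ is bounded by one of these terms, because either $|\alpha|\le\ell$ or $k\Phi(\alpha)\le1$.

**Price tending to one.** For sufficiency, apply Theorem 2 with $\varepsilon=\sqrt{k\Phi(\alpha_k)}$.

Conversely, suppose $\rho_k(\alpha_k)\to1$, and write $\beta=-\alpha_k$. The lower bound shows that $k\Phi(-\beta)$ is bounded, so $\liminf\beta/\ell\ge1$. Example (a) then forces $\beta/\ell\to1$.

To show that $k\Phi(-\beta)\to0$, we make both kinds of error occur in one environment. Let $m=\lceil\sqrt k\rceil$, and take
$$n_1=1,\qquad n_2=\dots=n_m=\lceil\ell^2m^2\rceil,\qquad n_{m+1}=\dots=n_k=\lceil\ell^2k^2\rceil.$$
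Then $W=1/k$. Let $\gamma=(1-1/k)\beta(\sigma_2-\sigma_k)=(1+o(1))/m$, which is at most $1/\beta$ for large $k$. Arms 1 and 2 are point masses at $1/\beta$ and $1/\beta-\gamma$. All other arms have the two-point law of example (c).

If $\pi(1)\le m<\pi(2)$, then arm 2 has a larger index than arm 1, so the selected gap is at least $\gamma$. This event has probability $(1-o(1))m/k$.

The disjoint event $\{\pi(1)>m,\ \pi(2)>m\}$ has probability $1-o(1)$. On it, the arm in slot 1 beats both arms 1 and 2 with probability at least $p$, and then the selected gap is $1/\beta$. By (10),
$$\tilde\rho_k(-\beta)\ge(1-o(1))\big(1+c\,k\,\Phi(-\beta)\big).$$
Hence $k\Phi(-\beta)\to0$. ∎

## B Proof of Instance-dependent Results

### B.1 Proof of Theorem 4

**The derivative.** Fix an assignment, and let $\nu_r$ be the mean of the arm in slot $r$. Its index is Gaussian with mean $z_r=\nu_r+\alpha\sigma_r$ and variance $\sigma_r^2$. Write $f_r$ and $F_r$ for its density and distribution function. Slot $i$ is selected with probability $\omega_i=\int f_i\prod_{r\ne i}F_r$. Define
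$$q_{ij}=\int f_if_j\prod_{r\ne i,j}F_r>0.$$
For $j\ne i$ we have $\partial\omega_i/\partial z_j=-q_{ij}$. Invariance under a common shift gives $\partial\omega_i/\partial z_i=\sum_{j\ne i}q_{ij}$. Since the regret is $\mu_1-\sum_i\nu_i\omega_i$,
$$\frac{d}{d\alpha}\mathcal R(\mathcal A_\alpha,P,\pi)=\sum_{i<j}(\sigma_i-\sigma_j)(\nu_j-\nu_i)\,q_{ij}.\tag{11}$$

**Pairing assignments.** Fix slots $i<j$ with $d=\sigma_i-\sigma_j>0$. Pair the assignments that differ by exchanging the arms in these two slots. Pairs in which the two arms have equal means contribute nothing to the $(i,j)$ term of (11).

Otherwise, let $g>0$ be the difference of the two means. Let $\pi^+$ place the better arm in slot $j$, let $\pi^-$ place it in slot $i$, and write $q^\pm$ for the corresponding values of $q_{ij}$. The pair contributes
$$dg\,\big(Q(\pi^+)q^+-Q(\pi^-)q^-\big)\ge dg\,Q(\pi^+)\,(q^+-q^-)\tag{12}$$
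to the derivative of $\mathcal R_Q$, where the inequality uses that $Q$ is benign.

At least one such pair has $Q(\pi^+)>0$. Indeed, take any assignment in the support of $Q$. The graph joining slots with different counts is connected, so some edge joins arms with different means. The assignment belongs to a pair for that edge, and $Q(\pi^+)\ge Q(\pi^-)$. It therefore suffices to prove that $q^+>q^-$ for every pair whenever $\alpha>-\beta_*$.

Put $s^2=\sigma_i^2+\sigma_j^2$ and $\tau=\sigma_i\sigma_j/s$, and let $\phi_s$ denote the $\mathcal N(0,s^2)$ density. Define
$$F=\prod_{r\ne i,j}F_r,\qquad H(t)=\int F(y)\,\phi_\tau(y-t)\,dy.$$
These functions are the same for $\pi^+$ and $\pi^-$. Completing the square gives
$$f_i(y)f_j(y)=\phi_s(z_i-z_j)\,\phi_\tau(y-t),\qquad t=\frac{\sigma_j^2z_i+\sigma_i^2z_j}{s^2}.$$
Thus $q^\pm=\phi_s(\alpha d\mp g)H(t^\pm)$, where
$$t^+-t^-=\frac{gd(\sigma_i+\sigma_j)}{s^2},\qquad t^+\le1+\frac{\alpha\sigma_i\sigma_j(\sigma_i+\sigma_j)}{s^2}.\tag{13}$$
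By the mean value theorem, there is $t\in[t^-,t^+]$ such that $\Lambda=(\log H)'(t)$ satisfies
$$\log\frac{q^+}{q^-}=\frac{gd}{s^2}\big(2\alpha+(\sigma_i+\sigma_j)\Lambda\big).\tag{14}$$
Since $H$ is nondecreasing, $\Lambda\ge0$. This settles the case $\alpha>0$.

**Nonpositive adjustments.** Let $k\ge3$ and $\alpha=-\beta$ with $0\le\beta<\beta_*$. Suppose, for a contradiction, that $\Lambda\le2\beta/(\sigma_i+\sigma_j)$.

Let $V$ have density $F(y)\phi_\tau(y-t)/H(t)$. Differentiating the convolution $H$ through each of its two factors gives
$$\Lambda=\frac{\mathbb EV-t}{\tau^2}=\mathbb E\big[(\log F)'(V)\big].$$
The first identity and (13) imply
$$\mathbb EV\le1-\frac{\beta\sigma_i\sigma_j(\sigma_i+\sigma_j)}{s^2}+\frac{2\beta\sigma_i^2\sigma_j^2}{s^2(\sigma_i+\sigma_j)}=1-\frac{\beta\sigma_i\sigma_j}{\sigma_i+\sigma_j}\le1.$$
The function $h=\phi/\Phi$ is decreasing and convex on $\mathbb R$ (Sampford, 1953), and $h\ge\phi$. The second identity, Jensen's inequality and $\nu_r\ge0$ now give
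$$\Lambda=\sum_{r\ne i,j}\sqrt{n_r}\;\mathbb E\,h\big(\beta+\sqrt{n_r}(V-\nu_r)\big)\ge\sum_{r\ne i,j}\sqrt{n_r}\,\phi\big(\beta+\sqrt{n_r}\big)>\frac{2\beta}{\sigma_i+\sigma_j},$$
where the last step is (2). This is a contradiction, so (14) is positive. By (12), the regret has a positive derivative on $(-\beta_*,\infty)$, and continuity covers the endpoint. ∎

### B.2 Proof of Proposition 1

For $k=2$, with $d=\sigma_1-\sigma_2$ and $s^2=\sigma_1^2+\sigma_2^2$,
$$\bar{\mathcal R}(\mathcal A_\alpha,P)=\frac{\Delta_2}{2}\Big[\Phi\Big(\frac{\alpha d-\Delta_2}{s}\Big)+\Phi\Big(\frac{-\alpha d-\Delta_2}{s}\Big)\Big].$$
This is even in $\alpha$, and it is strictly increasing on $[0,\infty)$ by Theorem 4.

For the second claim, let $\delta\to0$. Almost surely, LCB eventually selects slot $k$, which holds a uniformly random arm. Its expected reward therefore tends to $\frac1k\sum_a\mu_a$.

UCB eventually selects the largest sample mean among the other $k-1$ slots. These slots have equal counts. Exchanging two coordinates in the Gaussian density shows that, of two such arms, the one with the larger mean is selected with strictly larger probability. By Chebyshev's sum inequality, the expected reward is at least the average mean of these $k-1$ arms, and it is strictly larger unless their means coincide. For $k\ge3$, their means fail to coincide with positive probability. The limiting expected reward of UCB thus exceeds $\frac1k\sum_a\mu_a$. ∎

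## C Proof for Section 5

*Proof of Theorem 5.* Take the environment $P^1$ of Appendix A.1 with the parameters (4). Its best arm leads every other arm by at least
$$(1-\varepsilon)\Delta\ge\Big(1-\frac1\ell\Big)\frac u\ell\min\{1,\ell\sigma_m\}\ge\Big(1-C\frac{\sqrt{\log\ell}}{\ell}\Big)\min\{1,\ell\sigma_m\}.$$
The assumed guarantee implies $\bar{\mathcal R}(\mathcal A,P^0)\le KW$. The conditional probability in the theorem is $S$, so the claim is (5). ∎
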